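\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{{\infty,\mathrm{op}}}
\newcommand{\off}{{1,\mathrm{off}}}

\title{\bf Short Proofs of Consistency for the Wavelet Time Series Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wavelet time series graphical lasso of Shelley, Boetti, Knight and Nunes estimates a sparse inverse wavelet spectrum from a stationary series of growing dimension. Its theory consists of a Frobenius norm bound and two companion results, on element-wise error and on graph recovery. In this article we derive all three directly from the first-order condition of the estimator. The Frobenius bound follows by inverting that condition, with no expansion of the log-determinant. The other two follow from an exact matrix identity and the intermediate value theorem, with no primal-dual witness or fixed point theorem. The required moment bounds for the spectral estimator are also proved. We obtain the original rates and probabilities, with constants no larger and under fewer assumptions.
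\end{abstract}

\section{Introduction}\label{sec:intro}

Zeros of a precision matrix indicate which variables in a Gaussian system do not interact directly, and the graphical lasso is a standard way of locating them \citep{banerjee2008,friedman2008}. For time series, a spectral matrix takes the place of the covariance matrix. \citet{shelley2025} use the wavelet spectrum of \citet{nason2000} and \citet{park2014}. They estimate it, simulate an auxiliary process from the estimate, and pass the periodogram of that process to the graphical lasso. Their Theorem~1 bounds the resulting error in Frobenius norm. Under further conditions, their Theorems~2 and~3 give an element-wise bound and exact support recovery.

Two established techniques lie behind such results. The first, due to \citet{rothman2008}, expands the log-determinant to second order, bounds its Hessian from below along a segment, and shows that curvature outweighs noise and penalty on a small sphere. Later treatments also rest on a curvature bound \citep{jankova2018,rigollet2023}. The second is the primal-dual witness method of \citet{ravikumar2011}. It introduces a problem restricted to the true support, controls a matrix power series, locates the restricted solution by Brouwer's theorem, and verifies strict dual feasibility. See \citet{vandegeer2014} for an extension and \citet{xie2026} for a recent use. \citet{shelley2025} carry out the first technique and import three lemmas from the second.

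In this article we show that their theorems need neither. The first-order condition places the \emph{inverse} of the estimator entrywise close to the true spectrum. Inverting once more gives the Frobenius bound. For support recovery, the same fact bounds one factor of the quadratic remainder in advance, and the other factor stays small as noise and penalty are increased continuously from zero. The probabilistic input reduces to the mean and variance of a scalar Gaussian quadratic form, used once for the data and once for the simulation.

Several ingredients have earlier sources. The entrywise constraint on the inverse is the dual feasibility condition of \citet{banerjee2008}, which \citet{rolfs2011} use to study the eigenvalues of the solution. Deducing error bounds from feasibility is in the spirit of \citet{cai2011}. Our Schur complement step is the argument of \citet[Lemmas~6.1 and~6.2]{vandegeer2009} for the linear lasso, and continuation in a parameter is a classical device. From \citet{shelley2025} we retain the weighting across scales, the conditioning on the data and the use of Chebyshev's inequality. Our contribution is the shorter route that these pieces provide when combined.

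Section~\ref{sec:background} defines the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} discusses their scope. The proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

For a matrix $A$, we write $\|A\|_F$ and $\|A\|_2$ for the Frobenius and spectral norms, and
\[
\|A\|_\infty=\max_{p,q}|A_{pq}|,\qquad \|A\|_\op=\max_p\sum_q|A_{pq}|,\qquad \|A\|_\off=\sum_{p\ne q}|A_{pq}|.
\]

\subsection{Stationary Multivariate Wavelet Processes}

Fix a compactly supported orthonormal wavelet with filters of length $L+1$. Its discrete wavelet $\psi_l$ at scale $l\ge1$ is a unit vector supported on $\{0,\dots,n_l-1\}$, where $n_l\le L2^l$. We observe $X_0,\dots,X_{T-1}\in\mathbb R^P$, with $T=2^J$ and $P=P_T$, from the stationary model
\begin{equation}\label{eq:model}
X_t=\sum_{l\ge1}\sum_{k\in\mathbb Z}V_l\,\psi_{l,k-t}\,\varepsilon_{l,k},
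\end{equation}
where the $\varepsilon_{l,k}$ are independent standard Gaussian vectors. The wavelet spectrum is $S_l=V_lV_l^\top$, and the autocovariance is $c(\tau)=\sum_lS_l\Psi_l(\tau)$, with $\Psi_l(\tau)=\sum_k\psi_{l,k}\psi_{l,k-\tau}$.

Let $C_{lm}=\langle\Psi_l,\Psi_m\rangle$, the inner product in $\ell_2(\mathbb Z)$, and $C=(C_{lm})_{l,m\le J}$. Each $\Psi_l$ is bounded by one, vanishes for $|\tau|\ge n_l$ and has a non-negative Fourier transform, so $0\le C_{lm}\le2n_l$. We need one further property of the wavelet: there is a $\delta>0$, independent of $J$, such that
\begin{equation}\label{eq:gram}
x^\top Cx\ge\delta\sum_{l=1}^J2^lx_l^2\qquad\text{for all }x\in\mathbb R^J.
\end{equation}
This is the bounded invertibility result that \citet{shelley2025} quote from \citet[Proposition~4.3.2]{mcgonigle2020}. For completeness, Appendix~\ref{app:gram} gives a proof.

\subsection{The Wavelet Time Series Graphical Lasso}\label{sec:estimator}

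Algorithm~1 of \citet{shelley2025} computes $d_{l,k}=\sum_{t=0}^{T-1}X_t\psi_{l,k-t}$ and then, for $l\le J$,
\[
\bar I_l=\frac1T\sum_{k=0}^{T-1}d_{l,k}d_{l,k}^\top,\qquad
\hat S_l=\sum_{m=1}^J(C^{-1})_{lm}\bar I_m,\qquad
\hat S^{(Y)}_l=\sum_{m=1}^J(C^{-1})_{lm}\hat S_m.
\]
It next simulates $R\ge1$ copies of a process $Y$ of the form \eqref{eq:model} with spectrum $\{\hat S^{(Y)}_l\}_{l\le J}$. Fix a scale $j$, and let $H$ be the mean of their time-averaged periodograms at that scale. The target is $\Theta=S^{-1}$, where $S=S_j$. Its estimator $\hat\Theta$ minimises
\begin{equation}\label{eq:objective}
F(\Omega)=-\log\det\Omega+\tr(H\Omega)+\lambda\|\Omega\|_\off
\end{equation}
over $\Omega\succ0$. In the original notation, $H$ is $\hat{\hat S}_j$ and $\lambda\ge0$ is $\lambda_j/T$.

\paragraph{Indefinite spectral estimates.} The process $Y$ exists only if every $\hat S^{(Y)}_l$ is positive semidefinite, which the original proofs take for granted. To have $H$ defined on the whole sample space, we set $H=\hat S_j$ when this fails. This is the value that those proofs assign to the conditional mean of $H$. The convention enters only in Proposition~\ref{prop:moments}.

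\section{Theoretical Properties}\label{sec:theory}

Theorems~\ref{thm1}--\ref{thm3} are numbered as in \citet{shelley2025}. Our Assumptions~\ref{ass:sum}--\ref{ass:signal} are implied by their Assumptions~3, 5, 6, 7 and~8, respectively, and no others are used. The scale $j$ is fixed, and constants do not depend on $T$ or $P$.

\begin{assumption}[Summable covariances]\label{ass:sum}
There is a constant $M$ such that $\sum_\tau|c_{pq}(\tau)|\le M$ for all $p,q$.
\end{assumption}

\begin{assumption}[Bounded precision]\label{ass:eig}
$S\succ0$, and $\|\Theta\|_2\le\phi$ for a constant $\phi$.
\end{assumption}

The rates involve two constants that bound the bias and variance of $H$. We first show that they exist.

\begin{proposition}[Moments of the spectral estimator]\label{prop:moments}
Under Assumption~\ref{ass:sum}, there are constants $\mu,\kappa>0$ such that, for all $p,q$,
\begin{equation}\label{eq:moments}
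|\E H_{pq}-S_{pq}|\le\frac{\mu}{\sqrt T},\qquad \Var(H_{pq})\le\frac{J\kappa}{T}.
\end{equation}
\end{proposition}

See Appendix~\ref{app:moments} for the proof. From now on, $H$ may be any symmetric random matrix and $\mu,\kappa$ any positive constants satisfying \eqref{eq:moments}. Fix $\nu>2$, suppose that $JP^\nu/T\to0$, and put
\[
a=\frac{\mu}{\sqrt T}+\sqrt{\frac{J\kappa P^\nu}{T}},\qquad r=Pa.
\]
Then $a\to0$. Chebyshev's inequality, summed over the $P^2$ entries, gives
\begin{equation}\label{eq:tail}
\mathbb P\big(\|H-S\|_\infty>ua\big)\le u^{-2}P^{2-\nu}\qquad\text{for all }u\ge1.
\end{equation}

\begin{theorem}[Frobenius norm bound]\label{thm1}
Suppose that Assumptions~\ref{ass:sum} and~\ref{ass:eig} hold, that $r\to0$, and that $\lambda\le C_2a$ for a constant $C_2$. For all large $T$, with probability at least $1-P^{2-\nu}$, the minimiser $\hat\Theta$ exists, is unique and satisfies
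\[
\|\hat\Theta-\Theta\|_F\le2\phi^2(1+C_2)\,r.
\]
Moreover, $\|\hat\Theta-\Theta\|_F=\mathcal O_{\mathbb P}(r)=o_{\mathbb P}(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. The original theorem has the bound $\tilde Cr$ for any $\tilde C>2(\phi+\eta)^2(1+C_2)$, where $\eta\ge0$ is a radius arising in its proof. Theorem~\ref{thm1} implies this for every value of $\eta$.

We turn to the graph. Let $\mathcal E$ and $\hat{\mathcal E}$ be the sets of off-diagonal positions at which $\Theta$ and $\hat\Theta$ are non-zero. Partition $\Gamma=S\otimes S$ into blocks, with index $1$ for $\mathcal E$ together with the diagonal, and index $2$ for all other positions. Let $D$ be the largest number of non-zero entries in a row of $\Theta$, and set $\kappa_S=\|S\|_\op$ and $\kappa_\Gamma=\|\Gamma_{11}^{-1}\|_\op$. These three quantities may vary with $T$.

\begin{assumption}[Incoherence]\label{ass:inc}
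$\|\Gamma_{21}\Gamma_{11}^{-1}\|_\op\le1-\alpha$ for a constant $\alpha\in(0,1]$.
\end{assumption}

\begin{assumption}[Degree growth]\label{ass:deg}
$D\kappa_S\kappa_\Gamma a\to0$.
\end{assumption}

\paragraph{Interpretation of Assumption~\ref{ass:deg}.} The original condition, inherited from \citet{ravikumar2011}, also requires $D\kappa_S^3\kappa_\Gamma^2a\to0$. That requirement comes from a power series remainder, which our proof does not have.

\begin{theorem}[Element-wise bound]\label{thm2}
Suppose that Assumptions~\ref{ass:sum}--\ref{ass:deg} hold and $\lambda=8a/\alpha$. For all large $T$, with probability at least $1-P^{2-\nu}$, the minimiser $\hat\Theta$ exists, is unique, and satisfies $\hat{\mathcal E}\subseteq\mathcal E$ and
\[
\|\hat\Theta-\Theta\|_\infty\le\kappa_\Gamma(2+8/\alpha)a\le2\kappa_\Gamma(1+8/\alpha)a.
\]
Moreover, $\|\hat\Theta-\Theta\|_\infty$ is $o_{\mathbb P}(1)$, and it is $\mathcal O_{\mathbb P}(a)$ when $\kappa_\Gamma$ is bounded.
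\end{theorem}

To retain every true edge, the corresponding entries must exceed this error.

\begin{assumption}[Signal size]\label{ass:signal}
For all large $T$, $|\Theta_{pq}|>2\kappa_\Gamma(1+8/\alpha)a$ whenever $(p,q)\in\mathcal E$.
\end{assumption}

\begin{theorem}[Graph recovery]\label{thm3}
Under the conditions of Theorem~\ref{thm2} and Assumption~\ref{ass:signal}, $\mathbb P(\hat{\mathcal E}=\mathcal E)\ge1-P^{2-\nu}$ for all large $T$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:thm23}.

\section{Conclusions and Further Work}\label{sec:conclusions}

The three guarantees follow from the first-order condition and the formula for a difference of inverses. Since these steps use $H$ only through \eqref{eq:tail}, they apply to the graphical lasso with other inputs. The Frobenius argument is so short because the rate $Pa$ does not involve sparsity. It does not yield the sparsity-dependent rates of \citet{rothman2008}.

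Like the original theorems, ours concern one scale and a prescribed penalty level. We neither use nor address the identification of $\mathcal E$ with the conditional independence graph of the whole process. It would be useful to verify \eqref{eq:moments} for the regularisation of indefinite spectra that \citet{shelley2025} apply in their numerical work, which neither their proofs nor ours analyse.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

\begin{proof}
Here $\lesssim$ hides constants that depend only on $M$, $j$ and the wavelet. For symmetric $A$ and $v_\pm=(e_p\pm e_q)/2$, we have $A_{pq}=v_+^\top Av_+-v_-^\top Av_-$. It therefore suffices to bound the bias and variance of $h=v^\top Hv$ when $\|v\|_1\le1$. Put $s_l=v^\top S_lv\ge0$ and $\hat s_l=v^\top\hat S_lv$, and let $s,\hat s\in\mathbb R^J$ collect the first $J$ scales.

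\emph{A quadratic form.} Let $\xi\in\mathbb R^T$ be a stretch of a centred stationary Gaussian series, with autocovariance $\gamma$ and covariance matrix $\Sigma$. Its time-averaged periodogram is $i_l=\|K_l\xi\|_2^2/T$, where $K_l=(\psi_{l,k-t})_{0\le k,t<T}$. Note that $\|K_l\|_F^2\le T$ and $\|K_l\|_2^2\le\|\psi_l\|_1^2\le n_l$. A complete wavelet gives a coefficient of variance $\langle\gamma,\Psi_l\rangle$, and at most $n_l$ rows of $K_l$ are truncated. Truncated or not, the variance lies between $0$ and $\sum_{|\tau|<n_l}|\gamma(\tau)|$. Together with the variance formula for a Gaussian quadratic form, this gives
\begin{equation}\label{eq:quad}
\big|\E i_l-\langle\gamma,\Psi_l\rangle\big|\le\frac{n_l}{T}\sum_{|\tau|<n_l}|\gamma(\tau)|,\qquad
\Var(i_l)=\frac{2}{T^2}\|K_l\Sigma K_l^\top\|_F^2.
\end{equation}

\emph{The data.} Take $\xi_t=v^\top X_t$. Then $\hat s=C^{-1}i$ and $\|\Sigma\|_2\le\|\gamma\|_1\le M$. For every $l\ge1$, \eqref{eq:gram} yields
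\[
\delta2^ls_l\le C_{ll}s_l\le\sum_{m\ge1}C_{lm}s_m=\langle\gamma,\Psi_l\rangle\le M.
\]
Hence $\|s\|_2\lesssim1$ and $\sum_{m>J}C_{lm}s_m\lesssim2^l/T$. Since $\|K_l\Sigma K_l^\top\|_F\le M\sqrt{n_lT}$, it follows from \eqref{eq:quad} that
\[
|\E i_l-(Cs)_l|\lesssim2^l/T,\qquad \Var(i_l)\lesssim2^l/T.
\]
Applying \eqref{eq:gram} to $x=C^{-1}w$ and using Cauchy--Schwarz gives $\|C^{-1}w\|_2^2\le\delta^{-2}\sum_l2^{-l}w_l^2$. With $w=\E i-Cs$ and then $w=i-\E i$, we obtain
\begin{equation}\label{eq:shat}
\|\E\hat s-s\|_2^2\lesssim\sum_{l\le J}\frac{2^l}{T^2}\lesssim\frac1T,\qquad
\E\|\hat s-\E\hat s\|_2^2\lesssim\frac JT.
\end{equation}
In particular, $\E\|\hat s\|_2^2\lesssim1$.

\emph{The simulation.} Condition on $X$. If $Y$ does not exist, then $h=\hat s_j$. Otherwise take $\xi_t=v^\top Y_t$, whose autocovariance is $\gamma=\sum_{l\le J}(C^{-1}\hat s)_l\Psi_l$. Then
\[
\langle\gamma,\Psi_j\rangle=\hat s_j,\qquad
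\|\gamma\|_2^2=\hat s^\top C^{-1}\hat s\le\|\hat s\|_2^2/\delta,\qquad
\|K_j\Sigma K_j^\top\|_F\le n_j\sqrt T\,\|\gamma\|_2.
\]
As $j$ is fixed, \eqref{eq:quad} gives $\E[(i_j-\hat s_j)^2\mid X]\lesssim\|\hat s\|_2^2/T$. By convexity the same bound holds for the mean $h$ of $R$ copies. Thus $\E(h-\hat s_j)^2\lesssim1/T$, and \eqref{eq:shat} gives $|\E h-s_j|\lesssim T^{-1/2}$ and $\Var(h)\lesssim J/T$.
\end{proof}

\subsection{Proof of the Frobenius Norm Bound (Theorem~\ref{thm1})}\label{app:thm1}

We begin with the standard existence criterion and first-order condition \citep[cf.][]{banerjee2008}.

\begin{lemma}\label{lem:kkt}
Suppose that some $A\succ0$ has the same diagonal as $H$ and satisfies $\|A-H\|_\infty\le\lambda$. Then $F$ has a unique minimiser $\hat\Theta$, and
\begin{equation}\label{eq:kkt}
\hat\Theta^{-1}=H+\lambda Z,\qquad\text{where }\|Z\|_\infty\le1\text{ and }Z_{pq}\hat\Theta_{pq}=|\hat\Theta_{pq}|\text{ for }p\ne q.
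\end{equation}
\end{lemma}

\begin{proof}
Let $A\succeq\sigma\Id$ with $\sigma>0$. Since $\tr((A-H)\Omega)\le\lambda\|\Omega\|_\off$,
\begin{equation}\label{eq:coercive}
F(\Omega)\ge\sigma\tr\Omega-\log\det\Omega.
\end{equation}
The right side tends to infinity when any eigenvalue of $\Omega$ tends to $0$ or $\infty$, so a minimiser exists. It is unique by strict convexity, and \eqref{eq:kkt} follows from $0\in\partial F(\hat\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix $u\ge1$, and take $T$ so large that $\epsilon=(u+C_2)r\le1/(2\phi)$. Suppose that $\|H-S\|_\infty\le ua$. Since $S\succeq\Id/\phi$ and $\|H-S\|_F\le\epsilon$, we have $H\succ0$. Lemma~\ref{lem:kkt} applies with $A=H$ and gives
\[
\|\hat\Theta^{-1}-S\|_F\le P(ua+\lambda)\le\epsilon.
\]
Hence $\hat\Theta^{-1}\succeq\Id/(2\phi)$, and
\[
\|\hat\Theta-\Theta\|_F=\|\hat\Theta(S-\hat\Theta^{-1})\Theta\|_F\le2\phi\cdot\epsilon\cdot\phi=2\phi^2(u+C_2)r.
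\]
By \eqref{eq:tail}, this holds with probability at least $1-u^{-2}P^{2-\nu}$. Take $u=1$ for the first claim and $u$ arbitrarily large for the second.
\end{proof}

\subsection{Proof of Theorems~\ref{thm2} and~\ref{thm3}}\label{app:thm23}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $N=H-S$ and work on the event $\|N\|_\infty\le a$, which has probability at least $1-P^{2-\nu}$. The ratio $\rho=a/(a+\lambda)=\alpha/(\alpha+8)$ is constant. By Assumption~\ref{ass:deg}, for all large $T$,
\begin{equation}\label{eq:small}
a\le1/(2\phi)\qquad\text{and}\qquad D\kappa_S\kappa_\Gamma(\lambda+2a)<\rho.
\end{equation}

\emph{A path from $\Theta$ to $\hat\Theta$.} For $t\in[0,1]$, let $F_t$ be the objective \eqref{eq:objective} with $(S+tN,t\lambda)$ in place of $(H,\lambda)$. As $a\le\lambda$, Lemma~\ref{lem:kkt} applies with $A=S+t\operatorname{diag}(N)\succeq\Id/(2\phi)$. It gives a unique minimiser $\Omega_t$, with $\Omega_0=\Theta$ and $\Omega_1=\hat\Theta$. By \eqref{eq:coercive} and $F_t(\Omega_t)\le F_t(\Theta)$, all $\Omega_t$ lie in one compact set of positive definite matrices. If $t_n\to t$, every limit point of $\Omega_{t_n}$ minimises $F_t$, so the path is continuous. Therefore
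\[
g(t)=\|S(\Omega_t-\Theta)\|_\op
\]
is continuous, with $g(0)=0$.

\emph{An exact identity.} Suppose that $t>0$ and $g(t)\le\rho$, and write $\Delta=\Omega_t-\Theta$. By \eqref{eq:kkt}, $\Omega_t^{-1}=S+tW$, where $W=N+\lambda Z$ and $\|W\|_\infty\le a+\lambda$. The identity $S\Delta\Omega_t^{-1}=S-\Omega_t^{-1}$ now reads
\[
S\Delta S=-t(\lambda Z+U),\qquad U=N+S\Delta W,
\]
and $\|U\|_\infty\le a+\rho(a+\lambda)=2a$. In vector form this is $\Gamma x=-ty$, with $x=\operatorname{vec}\Delta$ and $y=\operatorname{vec}(\lambda Z+U)$.

\emph{No false edges.} On block $2$, $\Delta$ coincides with $\Omega_t$, so $x_2^\top y_2\ge(\lambda-2a)\|x_2\|_1$. Also $\|y_1\|_\infty\le\lambda+2a$. Eliminate $x_1$ from $\Gamma x=-ty$. A Schur complement of $\Gamma\succ0$ is positive definite, so Assumption~\ref{ass:inc} and $\alpha\lambda=8a$ give
\begin{align*}
0\le x_2^\top(\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12})x_2
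&=t\,x_2^\top(\Gamma_{21}\Gamma_{11}^{-1}y_1-y_2)\\
&\le t\big[(1-\alpha)(\lambda+2a)-(\lambda-2a)\big]\|x_2\|_1\le-4ta\|x_2\|_1.
\end{align*}
Hence $x_2=0$ and $x_1=-t\Gamma_{11}^{-1}y_1$. That is,
\begin{equation}\label{eq:conclusion}
\Delta\text{ vanishes wherever }\Theta\text{ does},\qquad\|\Delta\|_\infty\le\kappa_\Gamma(\lambda+2a).
\end{equation}

\emph{Conclusion.} By \eqref{eq:conclusion} and \eqref{eq:small}, $g(t)\le\kappa_SD\|\Delta\|_\infty<\rho$. So $g$ never takes the value $\rho$, and the intermediate value theorem gives $g(1)<\rho$. Thus \eqref{eq:conclusion} holds at $t=1$, which is the main claim.

For the final assertions, $\kappa_S\ge1/\phi$ and Assumption~\ref{ass:deg} imply $\kappa_\Gamma a\to0$. They therefore follow from the main claim along subsequences with $P\to\infty$. Along subsequences with $P$ bounded, Theorem~\ref{thm1} with $C_2=8/\alpha$ gives an error of $\mathcal O_{\mathbb P}(a)$. Every subsequence has a further subsequence of one of these two kinds.
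\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
On the event of Theorem~\ref{thm2} we have $\hat{\mathcal E}\subseteq\mathcal E$. For $(p,q)\in\mathcal E$, Assumption~\ref{ass:signal} gives $|\hat\Theta_{pq}-\Theta_{pq}|<|\Theta_{pq}|$, so $\hat\Theta_{pq}\ne0$.
\end{proof}

\section{The Wavelet Inequality}\label{app:gram}

This appendix proves \eqref{eq:gram}. A reader who accepts it as a cited result, as the original proof does, may omit it.

Let $\Phi$ be the autocorrelation function of the father wavelet. We use the following consequences of orthonormality and the two-scale relations \citep[Chapters~5 and~6]{daubechies1992}. The function $\Phi$ is continuous and even, with $\Phi(0)=1$ and $\Phi(k)=0$ at the other integers. It is a finite combination of the functions $\Phi(2\cdot-k)$. Its support has right endpoint $L$, and $L$ is odd. Finally,
\[
\sum_\tau\Psi_l(\tau)\Phi(y-\tau)=2\Phi(2^{1-l}y)-\Phi(2^{-l}y),
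\]
both sides being the autocorrelation of the continuous wavelet at scale $l$.

Given $x\in\mathbb R^J$, put $\gamma=\sum_lx_l\Psi_l$ and $f=\sum_\tau\gamma(\tau)\Phi(\cdot-\tau)$. As $\Phi$ is bounded with compact support, $\int f^2\lesssim\|\gamma\|_2^2=x^\top Cx$. Also $f=\sum_{n=0}^Jz_n\Phi(2^{-n}\cdot)$, where $z_n=2x_{n+1}-x_n$ and $x_0=x_{J+1}=0$. The triangle inequality gives $\sum_n2^nz_n^2\ge(\sqrt2-1)^2\sum_l2^lx_l^2$. It remains to show that $\sum_n2^nz_n^2\lesssim\int f^2$.

We claim that on $B=(L/2,5L)$, $\Phi$ is not a finite sum $\sum_kb_k\Phi(\cdot/2-k)$. If it were, evaluation at $2k\in B$ would give $b_k=0$ for those $k$. The terms with $2k\ge5L$ vanish to the left of $3L$, and those with $2k\le L/2$ vanish to its right. So on $(L/2,\infty)$, $\Phi$ would equal the sum over $2k\le L/2$ alone. The support of that sum ends at an even integer $2k+2L$, whereas $L$ is odd. This proves the claim.

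Only finitely many of the functions $\Phi(\cdot/2-k)$ are non-zero on $B$. Hence some $\chi\in L^2(B)$ is orthogonal to all of them and has $\int\chi\Phi=1$. For $m\ge1$, $\chi$ is orthogonal to $\Phi(2^{-m}\cdot)$ by the two-scale relation, and to $\Phi(2^m\cdot)$ because that function vanishes on $B$. Therefore $z_n=\int_B\chi(y)f(2^ny)\,dy$, and
\[
2^nz_n^2\le\|\chi\|_{L^2}^2\int_{2^nB}f^2.
\]
No point lies in more than four of the intervals $2^nB$, so summing over $n$ completes the proof. \qed

\end{document}
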